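\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\newcommand{\tr}{^{\intercal}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Proof of Full Reconstruction for Non-Stationary
Strand-Symmetric Models on Rooted Phylogenies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The root of a phylogeny fixes the direction of time, yet the usual models of
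nucleotide substitution carry no information about where it lies. Kaehler proved
that for a strand-symmetric model with asymmetric base composition, the rooted
tree and all of the parameters are identifiable. His argument uses log-det
distances, Buneman's theorem on tree metrics, a separate placement of the root,
and an induction that dismantles the tree. We give a short, self-contained proof
that needs none of these. Dividing the joint probability matrix of two taxa by
its counterpart on the complementary strand gives a matrix that, when one taxon
is held fixed, serves as a label for their most recent common ancestor. The
rooted tree is found by testing these labels for equality, and the elementary
lemma that justifies the test also yields the transition matrices. The proof
covers multifurcating trees as well.
\end{abstract}

\section{Introduction}

To say that one lineage arose before another, or that a trait is ancestral, is
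to say something about the root of a phylogeny. Biologists usually supply the
root from outside the substitution model, by naming an outgroup or by assuming a
molecular clock. There is a good reason for this. Reversible models give the
same likelihood wherever the root is put, and the general Markov model can also
be re-rooted without changing the distribution of the data \citep{chang1996}.

Models between these extremes can do better. \citet{yang1995} and
\citet{yap2005} found empirically that non-stationary processes are informative
about the root, whereas \citet{huelsenbeck2002} had little success with a
process that was non-reversible but stationary. Proofs are scarce, and
\citet{hannaford2020} describe root identifiability for such models as very
difficult outside special cases.

\citet{kaehler2017} settled one such case. He assumed that substitution acts in
the same way on the two strands of DNA, but that the ancestral base compositions
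of the strands differ. His main result, Theorem~3.1 in the arXiv version whose
numbering we follow, is that the rooted topology and all transition probability
matrices are then identifiable. The difference in composition is essential to
this setting. Algebraic treatments of strand symmetry often take the root
distribution to be symmetric too, and the root can then be moved
\citep[see, for instance,][]{casanellas2026}.

Kaehler's proof, which is the only one that we know, has four stages. An
eigendecomposition first solves the problem for two taxa. The unrooted topology
is then imported from \citet[Proposition~3.1]{chang1996}, which rests on the
additivity of a log-det distance and on the theorem of \citet{buneman1971} that
a tree metric determines its tree. Next, the root is placed on this tree by
maximising a distance. Finally, the matrices are recovered by an induction that
searches for a suitable terminal edge, removes it, and splits the tree, with
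cases according to the position of the root.

Our contribution is to show that the matrix $G^{ab}$ which Kaehler diagonalises
for two taxa $a$ and $b$ already encodes the rooted tree. For distinct leaves,
\begin{align*}
G^{ab}=G^{ac}\quad\Longleftrightarrow\quad
\text{$b$ and $c$ have the same most recent common ancestor with $a$}.
\end{align*}
This gives an explicit formula for every clade, so distances and unrooted trees
are never needed. One further formula, valid on every edge, replaces the
induction. The whole proof relies on a single fact from linear algebra,
Lemma~\ref{perm}, and quotes no external theorem.

Several ingredients are borrowed. The identity in Lemma~\ref{ratio} is
Kaehler's, and we include its two-line proof. Diagonalising a quotient of joint
probability matrices goes back to \citet{chang1996}, as does the idea of fixing
the labels of hidden states by working inwards from the terminal nodes.
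Recovering a rooted tree from comparisons between common ancestors is a theme of
\citet{aho1981} and \citet{bocker1998}, and describing a rooted tree by its
clades is standard \citep{semple2003}.

Section~\ref{notation} sets up the model. Section~\ref{main} states and proves
the theorem, and Section~\ref{discussion} comments on the scope of the argument.

\section{Models on Rooted Trees: Definitions and Notation}\label{notation}

We work with a finite tree that has at least one edge and a distinguished node
$r$, the \emph{root}. Nodes of degree one are \emph{terminal} and represent the
observed taxa. All others are \emph{internal}. The root may have any degree, so
it may be terminal, and we use the word \emph{leaf} for a terminal node other
than the root. We require only that every internal node have at least two
children.

A node $u$ is \emph{above} $v$, and $v$ is \emph{below} $u$, if $u$ lies on the
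path from $r$ to $v$. This includes $u=v$. The most recent common ancestor of
$a$ and $b$ is written $a\wedge b$. Two trees have the same \emph{rooted
topology} if some isomorphism between them fixes every terminal node and takes
root to root.

The states $1,2,3,4$ stand for A, C, G, T, so the complement of state $i$ is
$\bar\imath=5-i$. A \emph{model} consists of a tree, a probability row vector
$\pi^r$, and a $4\times4$ stochastic matrix $P^{uv}$ for each parent $u$ and
child $v$. The state $X_r$ is drawn from $\pi^r$, and the state $X_v$ of each
child is drawn independently from row $X_u$ of $P^{uv}$. Whenever $u$ is above
$v$, we write $P^{uv}$ for the product of the matrices on the path from $u$ to
$v$, with $P^{vv}=I$.

Let $\pi^v$ be the distribution of $X_v$, let $\Pi^v=\diag\pi^v$, and let
$J^{uv}(i,j)=\Pr(X_u=i,X_v=j)$. The \emph{pairwise distributions} are the
matrices $J^{ab}$ for terminal $a$ and $b$. By the Markov property,
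\begin{align}
J^{ba}=(P^{mb})\tr\,\Pi^mP^{ma},\qquad\text{where }m=a\wedge b.\label{joint}
\end{align}
If $v$ is a child of $u$ and $\pi^u$ is positive, then
$P^{uv}=(\Pi^u)^{-1}J^{uv}$. The same formula defines $P^{uv}$ when $v$ is the
parent of $u$.

\section{Identifiability of the Full Model}\label{main}

\subsection{Comparing the Two Strands for Two Taxa}

Let $S=S\tr=S^{-1}$ be the permutation matrix that exchanges each state with its
complement.

\begin{dfn}
A matrix $P$ is \emph{strand-symmetric} if $SPS=P$. A probability vector $\pi$
is \emph{compositionally asymmetric} if it is positive and the four ratios
$\pi(i)/\pi(\bar\imath)$ are distinct.
\end{dfn}

These are Kaehler's definitions in a different form. From now on, every model is
assumed to satisfy his first four conditions:
\begin{enumerate}[label=(\Alph*)]
\item $\pi^m$ is compositionally asymmetric at each internal node $m$,
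\end{enumerate}
and, for each parent $u$ and child $v$, the matrix $P^{uv}$ is
\begin{enumerate}[label=(\Alph*),start=2]
\item invertible,
\item not a permutation matrix, and
\item strand-symmetric.
\end{enumerate}
Properties (B) and (D) pass to products, so they hold whenever $u$ is above $v$.
In that case $P^{uv}$ has no zero column, so $\pi^v=\pi^uP^{uv}$ is positive if
$\pi^u$ is.

For a node $m$ with $\pi^m$ positive and a terminal node $a$ below $m$, put
\begin{align*}
\Lambda^m=(S\Pi^mS)^{-1}\Pi^m
=\diag\left(\frac{\pi^m(i)}{\pi^m(\bar\imath)}\right)_{i=1}^4
\qquad\text{and}\qquad
H^{ma}=(P^{ma})^{-1}\Lambda^mP^{ma}.
\end{align*}
The first lemma shows that $H^{ma}$ can be computed from the pairwise
distributions. Note that $SJ^{ba}S$ is the joint distribution of the same two
taxa, read on the complementary strand.

\begin{lem}\label{ratio}
Let $a$ and $b$ be distinct terminal nodes and let $m=a\wedge b$. If $\pi^m$ is
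positive, then the matrix $G^{ab}=(SJ^{ba}S)^{-1}J^{ba}$ exists and equals
$H^{ma}$.
\end{lem}

\begin{proof}
By \eqref{joint} and (D), $SJ^{ba}S=(P^{mb})\tr(S\Pi^mS)P^{ma}$, which is
invertible by (B). When its inverse is multiplied by \eqref{joint}, the factor
$(P^{mb})\tr$ cancels and $H^{ma}$ remains.
\end{proof}

\begin{lem}\label{perm}
Let $U$ be an invertible real matrix whose rows sum to one, and suppose that
$DU=UD'$ for diagonal matrices $D$ and $D'$, one of which has distinct diagonal
entries. Then $U$ is a permutation matrix.
\end{lem}

\begin{proof}
As $D$ and $D'$ are similar, both have distinct diagonal entries. Since
$U(i,j)\neq0$ implies $D(i,i)=D'(j,j)$, each row of $U$ has just one non-zero
entry, which must be one. Invertibility puts these entries in different columns.
\end{proof}

\subsection{Identifiability of the Rooted Topology}

The key point is that a taxon can tell its ancestors apart.

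\begin{lem}\label{distinct}
Let $u\neq v$ be nodes above a terminal node $a$, and suppose that the higher of
the two has a compositionally asymmetric distribution. Then $H^{ua}\neq H^{va}$.
\end{lem}

\begin{proof}
Say that $u$ is above $v$, so that $P^{ua}=P^{uv}P^{va}$. If $H^{ua}=H^{va}$,
then $\Lambda^uP^{uv}=P^{uv}\Lambda^v$, so $P^{uv}$ is a permutation matrix by
Lemma~\ref{perm}. Its rows are convex combinations of the rows of $P^{wv}$,
where $w$ is the parent of $v$. A standard basis vector is a convex combination
of probability vectors only if it is one of them. Hence the rows of $P^{wv}$ are
the four standard basis vectors, contrary to (C).
\end{proof}

\begin{prop}\label{topology}
Two models on the same terminal nodes with the same pairwise distributions have
the same rooted topology, unless both trees are a single edge and neither root
distribution is compositionally asymmetric.
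\end{prop}

\begin{proof}
We first check that the models have the same leaves. Suppose that $a$ is a leaf
of the first model, with parent $m$, but is the root of the second. Choose a
terminal node $b$ with $a\wedge b=m$ in the first model, taking $b=m$ if $m$ is
terminal. If $\pi^m$ is compositionally asymmetric, then $\pi^a$ is positive,
and Lemma~\ref{ratio} gives $G^{ab}=H^{ma}$ in the first model and
$G^{ab}=\Lambda^a$ in the second. As $\pi^a$ is observed, $\Lambda^a=H^{aa}$ is
common to the two models, and this contradicts Lemma~\ref{distinct}. Otherwise
$m$ is terminal by (A), so the trees are the single edge $\{m,a\}$ rooted at
opposite ends. Exchanging the models shows that $\pi^a$ is not compositionally
asymmetric either, which is the excluded case.

Now let $a,b,c$ be distinct leaves. The nodes $a\wedge b$ and $a\wedge c$ are
internal and above $a$, so Lemmas~\ref{ratio} and~\ref{distinct} give
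\begin{align*}
G^{ac}=G^{ab}\quad\Longleftrightarrow\quad a\wedge c=a\wedge b.
\end{align*}
Also, $c$ is below $m=a\wedge b$ exactly when $a\wedge c=m$ or $b\wedge c=m$,
because $a$ and $b$ are below different children of $m$. Writing $C(v)$ for the
\emph{clade} of $v$, that is, the set of leaves below $v$, we obtain
\begin{align}
C(a\wedge b)=\{a,b\}\cup
\{\text{leaves }c\neq a,b:\ G^{ac}=G^{ab}\text{ or }G^{bc}=G^{ba}\}.
\label{clade}
\end{align}
Every internal node is $a\wedge b$ for some pair of leaves, so the two trees
have the same clades. These determine the tree. Indeed, since internal nodes
have at least two children, the leaves and internal nodes have distinct clades,
and among them $u$ is above $v$ exactly when $C(u)\supseteq C(v)$. A terminal
root, if there is one, is the parent of the highest of these nodes.
\end{proof}

\subsection{Pairwise Distributions Determine the Parameters}

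To name the states at internal nodes we need two notions, due respectively to
\citet{chang1996} and \citet{kaehler2017}.

\begin{dfn}
For a set of matrices $\cM$, the \emph{sympathetic} set $\cS(\cM)$ consists of
those $P$ such that $RP\notin\cM$ for every permutation matrix $R\neq I$. The
set $\cM$ is \emph{reconstructible from rows} if $\cM\subseteq\cS(\cM)$.
\end{dfn}

\begin{thm}\label{full}
Fix a set $\cM$ that is reconstructible from rows. Take two models on the same
terminal nodes, each satisfying {\upshape(A)--(D)} and the following conditions:
\begin{enumerate}[label={\upshape(\Alph*)},start=5]
\item each internal node is the start of a path to a terminal node on which
every step, from $u$ to $v$ say, has $P^{uv}\in\cM$;
\item $P^{uv}\in\cS(\cM)$ for each parent $u$ and child $v$.
\end{enumerate}
If the models have the same pairwise distributions, then they have the same
rooted topology, root distribution, and transition probability matrices. The
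only exceptions are the following, both of which require a terminal root whose
distribution is not compositionally asymmetric:
\begin{enumerate}[label={\upshape(\roman*)}]
\item the trees may be a single edge, rooted at opposite ends;
\item if $\pi^r(i)=\pi^r(\bar\imath)=0$, then rows $i$ and $\bar\imath$ of the
matrix on the edge leaving $r$ may differ.
\end{enumerate}
\end{thm}

\begin{remark}
This is Theorem~3.1 of \citet{kaehler2017}, without its restriction to degrees
at most three. His condition (F) does not specify a direction for the edges, and
we assume it only away from the root, which is the weaker hypothesis. The paths
in (E) may run in either direction. His statement does not list (i) and (ii),
but his proof applies the two-taxon lemma to every pair of terminal nodes. It
therefore takes the root to be compositionally asymmetric even when it is
terminal, and then neither exception arises. If that is not assumed, the
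exceptions cannot be removed, as the next example shows.
\end{remark}

\begin{example}
Let $\cM$ be the set of matrices in which each diagonal entry is strictly the
largest in its column. Take a single edge whose matrix has $5/8$ on the diagonal
and $1/8$ elsewhere. Conditions (A)--(F) hold for every $\pi^r$. If $\pi^r$ is
uniform, either end can serve as the root. If
$\pi^r=(0,\frac12,\frac12,0)$, a small strand-symmetric change to the first and
last rows has no effect on the distribution of the data.
\end{example}

\begin{proof}[Proof of Theorem~\ref{full}]
Outside case (i), Proposition~\ref{topology} lets us identify the two rooted
trees. We mark quantities of the second model with a tilde.

\emph{The models agree up to relabelling.} Let $m$ be internal and let $a$ be a
leaf below $m$. There is a leaf $b$ with $a\wedge b=m$, so
$H^{ma}=G^{ab}=\tilde H^{ma}$ by Lemma~\ref{ratio}. Thus
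$U=\tilde P^{ma}(P^{ma})^{-1}$, whose rows sum to one, satisfies
$\tilde\Lambda^mU=U\Lambda^m$. By Lemma~\ref{perm} it is a permutation matrix.
It does not depend on $a$, since only one permutation matches the distinct
diagonal entries of $\Lambda^m$ with those of $\tilde\Lambda^m$. Call it $R_m$,
so that $\tilde P^{ma}=R_mP^{ma}$, and put $R_a=I$ at every terminal node $a$.

Given a parent $u$ and child $v$, choose a leaf $a$ below $v$ and a terminal
node $b$ with $a\wedge b=u$, taking $b=u$ if $u$ is terminal. By \eqref{joint},
\begin{align*}
(P^{ub})\tr J^{uv}P^{va}=J^{ba}=(R_uP^{ub})\tr\tilde J^{uv}(R_vP^{va}).
\end{align*}
Cancelling the invertible outer factors gives
\begin{align}
\tilde J^{uv}=R_uJ^{uv}R_v\tr.\label{relabel}
\end{align}
By transposition, \eqref{relabel} holds for both directions of every edge.

\emph{The relabelling is trivial.} Suppose not, and let $W$ be a maximal
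connected set of nodes $w$ with $R_w\neq I$. It contains no terminal node, so a
path given by (E) in the first model steps from some $u\in W$ to some
$v\notin W$. Here $P^{uv}\in\cM$ and $R_v=I$. Normalising the rows of
\eqref{relabel} gives $\tilde P^{uv}=R_uP^{uv}$, and hence
$\tilde P^{uv}\notin\cS(\cM)$. By (F), $v$ must be the parent of $u$. As $W$ is
connected, only one edge leaves it towards the root. The same argument with the
models exchanged therefore arrives at the same edge, and shows that
$\tilde P^{uv}\in\cM\subseteq\cS(\cM)$. This is a contradiction.

So $\tilde J^{uv}=J^{uv}=\Pi^uP^{uv}$ for each parent $u$ and child $v$. In
particular, the root distributions agree. Row $i$ of $P^{uv}$ is the same in the
two models if $\pi^u(i)>0$, and so by (D) also if $\pi^u(\bar\imath)>0$. By (A),
this accounts for every row except those in (ii).
\end{proof}

\subsection{Continuous-Time Models}

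Kaehler's result for rate matrices (his Theorem~3.2) follows just as it does in
his paper.

\begin{cor}
Suppose that, in both models, each edge matrix is $P^{uv}=\exp Q^{uv}$ for a
strand-symmetric rate matrix $Q^{uv}$, and that no other rate matrix has this
exponential. Then, under the other hypotheses of Theorem~\ref{full} and outside
its two exceptions, the pairwise distributions also determine every $Q^{uv}$.
\end{cor}

\begin{proof}
Condition (D) holds because $S(\exp Q)S=\exp(SQS)$. Theorem~\ref{full} then
determines $P^{uv}$, which determines $Q^{uv}$ by assumption.
\end{proof}

\section{Discussion}\label{discussion}

The proof suggests a reason for the identifiability of the root. Each ancestor
has its own imbalance between the strands, which a descendant sees as the matrix
$H^{ma}$. By Lemma~\ref{distinct}, no genuine substitution leaves this matrix
unchanged. The data therefore describe common ancestors directly, and the rooted
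tree is easier to reach than the unrooted one.

This view also bears on the question, raised by \citet{kaehler2017}, of whether
compositional asymmetry can be weakened. For the topology it can. Keep (B) and
(D), but replace (A) and (C) by the assumption that $\pi^r$ and all edge
matrices are positive and that $\pi^r\neq\pi^rS$. Then
$\pi^u-\pi^uS=(\pi^r-\pi^rS)P^{ru}\neq0$, so no $\Lambda^u$ is a multiple of the
identity. For $u$ strictly above $v$, the matrix $P^{uv}$ is positive, so
$\Lambda^uP^{uv}=P^{uv}\Lambda^v$ would force all diagonal entries of
$\Lambda^u$ to be equal. The conclusion of Lemma~\ref{distinct} thus holds for
all $u\neq v$ above $a$, and the proof of Proposition~\ref{topology} goes
through with no excluded case. Within this class, any compositional difference
between the strands is enough to identify the rooted topology.

Finally, \eqref{clade} compares exact distributions and is not offered as an
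estimator. Kaehler goes on to apply identifiability to the consistency of
maximum likelihood, and we have not revisited that application. Whether
approximate equality of the matrices $G^{ab}$ gives a useful rooting method for
alignments of realistic length remains to be seen.

\begin{thebibliography}{99}

\bibitem[Aho et~al.(1981)]{aho1981}
Aho, A.~V., Y.~Sagiv, T.~G. Szymanski, and J.~D. Ullman (1981).
Inferring a tree from lowest common ancestors with an application to the
optimization of relational expressions.
\emph{SIAM Journal on Computing} 10, 405--421.

\bibitem[B\"ocker and Dress(1998)]{bocker1998}
B\"ocker, S. and A.~W.~M. Dress (1998).
Recovering symbolically dated, rooted trees from symbolic ultrametrics.
\emph{Advances in Mathematics} 138, 105--125.

\bibitem[Buneman(1971)]{buneman1971}
Buneman, P. (1971).
The recovery of trees from measures of dissimilarity.
In \emph{Mathematics in the Archaeological and Historical Sciences},
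pp.~387--395. Edinburgh University Press.

\bibitem[Casanellas et~al.(2026)]{casanellas2026}
Casanellas, M., J.~Fern\'andez-S\'anchez, E.~Gross, B.~Hollering, and
S.~Sullivant (2026).
Phylogenetic networks evolving under equivariant models.
arXiv:2612.22781.

\bibitem[Chang(1996)]{chang1996}
Chang, J.~T. (1996).
Full reconstruction of Markov models on evolutionary trees: identifiability and
consistency.
\emph{Mathematical Biosciences} 137, 51--73.

\bibitem[Hannaford et~al.(2020)]{hannaford2020}
Hannaford, N.~E., S.~E. Heaps, T.~M.~W. Nye, T.~A. Williams, and T.~M. Embley
(2020).
Incorporating compositional heterogeneity into Lie Markov models for
phylogenetic inference.
\emph{Annals of Applied Statistics} 14, 1964--1983.

\bibitem[Huelsenbeck et~al.(2002)]{huelsenbeck2002}
Huelsenbeck, J.~P., J.~P. Bollback, and A.~M. Levine (2002).
Inferring the root of a phylogenetic tree.
\emph{Systematic Biology} 51, 32--43.

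\bibitem[Kaehler(2017)]{kaehler2017}
Kaehler, B.~D. (2017).
Full reconstruction of non-stationary strand-symmetric models on rooted
phylogenies.
\emph{Journal of Theoretical Biology} 420, 144--151. arXiv:1610.05057.

\bibitem[Semple and Steel(2003)]{semple2003}
Semple, C. and M.~Steel (2003).
\emph{Phylogenetics}. Oxford University Press.

\bibitem[Yang and Roberts(1995)]{yang1995}
Yang, Z. and D.~Roberts (1995).
On the use of nucleic acid sequences to infer early branchings in the tree of
life.
\emph{Molecular Biology and Evolution} 12, 451--458.

\bibitem[Yap and Speed(2005)]{yap2005}
Yap, V.~B. and T.~Speed (2005).
Rooting a phylogenetic tree with nonreversible substitution models.
\emph{BMC Evolutionary Biology} 5, 2.

\end{thebibliography}

\end{document}
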